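\documentclass[aps,pre,onecolumn,amssymb,amsmath,nofootinbib]{revtex4}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Invariant sums of random matrices:\\ a classification of the bulk statistics between Poisson and Wigner--Dyson}
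\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the limits of the local eigenvalue statistics of $H=D+UBU^*$ at a fixed bulk energy. Here $D$ is diagonal with i.i.d.\ entries, $U$ is Haar orthogonal or unitary, and $B$ is any deterministic matrix whose real eigenvalues $b_j$ have a limiting distribution, possibly a point mass. The entries of $D$ have an atomless law. In the point mass case we ask for a bounded density, positive and H\"older continuous near the energy. The outcome is decided by $\kappa_N=\min_c\sum_j\min\{(b_j-c)^2,1\}$. The limit is the GOE or GUE sine process if and only if $\kappa_N\to\infty$, however slowly, and it is Poisson if and only if $\kappa_N\to0$. The remaining limits form an infinite-dimensional family, in one-to-one correspondence with an explicit set of measures of L\'evy--Khintchine type. In particular, a sum of two or more randomly rotated matrices with i.i.d.\ eigenvalues has Wigner--Dyson statistics at almost every bulk energy, as conjectured by Burda, Livan and Vivo. This holds for arbitrary densities, with no moment condition.
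\end{abstract}

\maketitle

\section{Foreword}

Fill the diagonal of an $N\times N$ matrix with independent standard normal numbers. Now add the projector onto a uniformly random subspace of $\mathbb R^N$ of dimension $\lfloor\log\log N\rfloor$. By interlacing, the counting function of the levels moves by at most $\log\log N$. What are the local statistics as $N\to\infty$?

They are exactly those of the GOE, at every energy. If the dimension is instead frozen at some value, however large, they are not, and that value can be read off from the limiting law.

\section{Introduction}

Independent levels have Poisson statistics, while the eigenvalues of the Gaussian ensembles repel. Burda, Livan and Vivo \cite{BLV} asked how the second behavior arises from the first in the sum
\be\label{sum}
S=\sum_{i=1}^M U_iD_iU_i^*\ ,
\ee
where $D_i$ is diagonal with i.i.d.\ entries of density $p^{(i)}$, the $U_i$ are Haar orthogonal ($\beta=1$) or unitary ($\beta=2$), and all the matrices are independent. On numerical evidence they conjectured Wigner--Dyson statistics for $N\to\infty$ and every $M\ge2$, and they asked which conditions on the densities and their moments are needed.

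Behind this conjecture lies a broader question. How much must be added to independent levels to make them Wigner--Dyson, and what is seen if one adds less? We answer it for
\be\label{model}
H=D+UBU^*\ ,\qquad D=\diag(a_1,\dots,a_N)\ ,\qquad B=\diag(b_1,\dots,b_N)\ .
\ee
The $a_x$ are i.i.d.\ with law $\mu$, and $U$ is Haar distributed and independent of them. The real numbers $b_j$ are deterministic and may depend on $N$ in any way, provided that their empirical law $\nu_N$ converges weakly to a probability measure $\nu$.

Write $m_\mu(z)=\int\mu(\mathrm da)/(a-z)$, and let $\boxplus$ denote free convolution. We fix an energy $E$ and assume one of the following.
\begin{itemize}
\item[(a)] $\nu$ is not a point mass, $\mu$ has no atoms, and $m_{\mu\boxplus\nu}(E+i\eta)$ has a finite limit $h+i\pi\rho$ as $\eta\downarrow0$, with $\rho>0$.
\item[(b)] $\nu=\delta_0$, and $\mu$ has a bounded density $p$ that is H\"older continuous near $E$, with $\rho=p(E)>0$. We again write $m_\mu(E+i0)=h+i\pi\rho$.
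\end{itemize}
A point mass located elsewhere only translates the spectrum. Case (b) contains all perturbations of rank $o(N)$ or of norm $o(1)$.

If $\lambda_i$ are the eigenvalues of $H$, the unfolded spectrum is $\mathcal X_N=\sum_i\delta_{N\rho(\lambda_i-E)}$. Its convergence is meant in law, for the vague topology. We denote by $\Sine_\beta$ the bulk limit of the GOE or GUE with unit intensity. The strength of the perturbation is measured by
\be\label{kappa}
\kappa_N=\min_{c\in\mathbb R}\ \sum_{j=1}^N\min\{(b_j-c)^2,1\}\ ,
\ee
and $c_N$ denotes a minimizer.

\subsection{The two extremes}

\begin{theorem}\label{main}
Assume (a) or (b), and let $\beta\in\{1,2\}$. Then $\mathcal X_N$ converges to $\Sine_\beta$ if and only if $\kappa_N\to\infty$. It converges to the Poisson process of unit intensity if and only if $\kappa_N\to0$.
\end{theorem}

In case (a), $\kappa_N$ is of order $N$. This gives the conjecture of \cite{BLV}.

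\begin{corollary}\label{conj}
Fix $M\ge2$ and arbitrary probability densities $p^{(1)},\dots,p^{(M)}$. For almost every $E$ with respect to their free convolution, the unfolded spectrum of \eqref{sum} at $E$ converges to $\Sine_\beta$. If one of the densities is bounded, all correlation measures converge vaguely as well.
\end{corollary}

\subsection{The crossover}

Regard $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle, and put $w(\alpha)=\alpha^2/(1+\pi^2\alpha^2)$, with $w(\infty)=\pi^{-2}$. Let $\mathcal L$ be the set of finite measures on $\overline{\mathbb R}$ of the form
\be\label{levy}
\Lambda=\gamma\,\delta_0+\sum_jw(\alpha_j)\,\delta_{\alpha_j}\ ,
\ee
where $\gamma\ge0$ and $(\alpha_j)$ is a finite or countable list in $\overline{\mathbb R}\setminus\{0\}$, with repetitions allowed. This set is weakly closed. Finite lists of finite numbers, with $\gamma=0$, are dense in it. To the model \eqref{model} we attach
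\be\label{LN}
\Lambda_N=\sum_{j=1}^Nw(\alpha_j^N)\,\delta_{\alpha_j^N}\ ,\qquad \alpha_j^N=\frac{\rho\,(b_j-c_N)}{1+h\,(b_j-c_N)}\ .
\ee
Its total mass $|\Lambda_N|$ is comparable to $\kappa_N$.

\begin{theorem}\label{class}
For each $\beta\in\{1,2\}$ there are stationary point processes $\Pi_\Lambda$, $\Lambda\in\mathcal L$, depending only on $\beta$ and $\Lambda$, with the following properties.
\begin{enumerate}
\item[(i)] Under (b), if $\Lambda_N\to\Lambda$ weakly, then $\mathcal X_N$ converges to $\Pi_\Lambda$. For any $\mu$ and $E$ as in (b), every $\Lambda\in\mathcal L$ arises in this way.
\item[(ii)] The law of $\Pi_\Lambda$ depends continuously on $\Lambda$ and determines $\Lambda$. The process $\Pi_0$ is Poisson, and no $\Pi_\Lambda$ is $\Sine_\beta$.
\end{enumerate}
Consequently, under (b), $\mathcal X_N$ converges if and only if $\kappa_N\to\infty$ or $\Lambda_N$ converges weakly.
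\end{theorem}

For a finite list of finite $\alpha_j$, one may picture $\Pi_\Lambda$ as the limiting spectrum of
\be\label{picture}
\diag(x_1,\dots,x_N)+\sum_j\alpha_jv_jv_j^*+\sqrt\gamma\,\mathsf G\ .
\ee
Here the $x_i$ are uniform on $[-N/2,N/2]$, the $v_j$ are standard Gaussian vectors, and $\mathsf G$ is a GOE or GUE matrix with unit off-diagonal variance, all independent. Table \ref{table} summarizes the results.

\begin{table}[h]
\begin{tabular}{|l|l|l|l|}
\hline
Regime & Limit & $B$ a projector of rank $k_N=o(N)$ & $B=\varepsilon_ND_2$, $\varepsilon_N\to0$\\
\hline
$\kappa_N\to0$ & Poisson & $k_N=0$ & $N\varepsilon_N^2\to0$\\
$\Lambda_N\to\Lambda\ne0$ & $\Pi_\Lambda$ & $k_N$ fixed and positive & $N\varepsilon_N^2\to s\in(0,\infty)$, $\Lambda=\rho^2s\,\delta_0$\\
$\kappa_N\to\infty$ & $\Sine_\beta$ & $k_N\to\infty$ & $N\varepsilon_N^2\to\infty$\\
\hline
\end{tabular}
\caption{The three regimes under (b). In the last column $D_2$ has i.i.d.\ diagonal entries of variance one, and the theorems are applied conditionally on $D_2$.}\label{table}
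\end{table}

The closest earlier result for invariant sums is that of Che and Landon \cite{CL}, which rests on the local law of \cite{BES}. They prove bulk universality for two bounded spectra of comparable size, one of which lies within $N^{-1+\varepsilon}$ of the quantiles of a continuous density. Independent levels violate this hypothesis, although the authors note that it can be relaxed.

Case (b) has been studied mainly for two kinds of perturbation. A Gaussian one gives the Rosenzweig--Porter model \cite{RP}. There Wigner--Dyson statistics are known for $\kappa_N\ge N^\varepsilon$ \cite{LSY} and Poisson statistics for $\kappa_N\le N^{-\varepsilon}$ \cite{SW}. For $\beta=2$, exact formulas give finer information \cite{CNV}, including the critical two-point function \cite{KS}. A perturbation of rank one leads to singular statistics of the kind studied in \cite{BGS}. These two examples correspond to the two terms of \eqref{levy}, whose form comes from the classification of infinite invariant random matrices \cite{OV}.

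Several ingredients of the proof have antecedents. The reference medium of Section \ref{tools} is the coherent potential \cite{Soven}. Introducing diagonal disorder gradually, while an absorbing term is withdrawn, is a discrete relative of the flows described in \cite{YY}. Lemma \ref{gauss} is in the spirit of the theorem on typical projections \cite{DF}. He, Huang and Wang \cite{HHW} combine the rotation symmetry of Gaussian waves with a resampling symmetry of a Schur complement, and derive loop equations for random regular graphs. Here two such symmetries identify a circular ensemble directly, in the Cauchy form of \cite{Brouwer}.

Section \ref{tools} collects the tools. Section \ref{comparable} treats summands of comparable size, and Section \ref{weak} reduces every sequence with $\kappa_N\to\infty$ to that situation. Section \ref{critical} constructs the processes $\Pi_\Lambda$, and Section \ref{apart} tells them apart. Section \ref{concl} concludes, and the Appendix proves a determinant estimate.

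\section{The resolvent in an absorbing medium}\label{tools}

Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. We write $\tr$ for the normalized trace, $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/2i$. The symbol $O_P$ means bounded in probability.

Suppose that $\mu$ has a bounded density $p$. For $D$ plus any independent Hermitian matrix, the Wegner estimate \cite{Wegner} and the higher Minami estimate \cite{GV} state that
\be\label{wegner}
\E\,\#\{i:\lambda_i\in I\}\le\|p\|_\infty N|I|\ ,\qquad \E\det\big(\im G(z)\big)_{\mathcal I}\le(\pi\|p\|_\infty)^{|\mathcal I|}\ .
\ee
Here $G(z)=(H-z)^{-1}$, $\eta=\im z>0$, and the subscript denotes a principal submatrix. Use $e^{qx}\le1+e^qx$ on $[0,1]$ and expand $\det(1+e^q\eta\im G)$ in principal minors. For $q>0$ this gives
\be\label{crude}
\E\exp\big(q\eta\im\Tr G(z)\big)\le\exp\big(e^q\pi\|p\|_\infty N\eta\big)\ .
\ee

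Now let $\mu$ be any atomless law, and let $\omega\in\mathbb C^+$. Define
\be\label{param}
g=m_\mu(\omega),\qquad \zeta=E-\omega-1/g,\qquad \epsilon=\im\omega,\qquad\Gamma=\im\zeta,\qquad M_x=\frac1{a_x-\omega}\ .
\ee
Then
\be\label{var}
\E|M_x-g|^2=\im g/\epsilon-|g|^2=|g|^2\Gamma/\epsilon\ ,
\ee
so $\Gamma>0$. Put
\be\label{tauR}
r^2=\frac{|g|^2\epsilon}{\Gamma}=\frac{\im g}\Gamma-|g|^2,\qquad \tau_x=\frac{r(M_x-g)}{g^2},\qquad R=\frac{(UBU^*-\zeta)^{-1}-g}{r}\ .
\ee
We have $\E\tau_x=0$ and $\E|\tau_x|^2=1$. The number $\chi=\E\tau_x^2$ satisfies $|\chi|<1$, because $\tau_x$ has an atomless law on a circle and so does not lie on a line. If $\tr(B-\zeta)^{-1}=g$, which is the subordination equation of free probability, then $\tr R=0$ and $\tr RR^*=1$.

Regard $M$ and $\tau$ as diagonal matrices. Then $H-E=gM^{-1}(1-\tau R)(g+rR)^{-1}$, and therefore
\be\label{identity}
(H-E)^{-1}=M+\frac r{g^2}M\hat RM\ ,\qquad\hat R=R(1-\tau R)^{-1}\ .
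\ee
This is an algebraic identity. It remains true if some $a_x$ are replaced by complex numbers, both in $H$ and in $M,\tau$.

The last tool is proved in the Appendix.

\begin{lemma}\label{det}
Let $R=UR_0U^*$, with $R_0$ any deterministic complex matrix. Let $(\tau_x,\tau'_x)$ be any i.i.d.\ pairs of centered complex variables, independent of $U$. Put
\[
\D(\tau)=\det(1-\tau R)\ ,\qquad \|\tau\|_R^2=N^{-1}\big(\|R\|_{\HS}^2+|\Tr R|^2\big)\E|\tau_1|^2\ .
\]
There are absolute constants $c_0,C>0$ such that, if $\|\tau\|_R,\|\tau'\|_R\le c_0$, then
\[
\E|\D(\tau)-\D(\tau')|^2\le C\|\tau-\tau'\|_R^2\ ,\qquad\sum_x\E|\tau_x\partial_{\tau_x}\D(\tau)|^2\le C\|\tau\|_R^2\ .
\]
\end{lemma}

\section{Summands of comparable size}\label{comparable}

For a Hermitian matrix $X$, let $\spec X$ be the pair of lists formed by its positive and by its negative eigenvalues, each ordered by decreasing modulus and padded with zeros. We use the product topology. Each entry is $1$-Lipschitz in the operator norm. Let $\mathcal S_\beta$ be the same pair of lists formed from the reciprocals of the points of $\Sine_\beta$. With $G=(H-E)^{-1}$, convergence in law of $\spec(G/N)$ to $\rho\,\mathcal S_\beta$ implies that $\mathcal X_N$ converges to $\Sine_\beta$.

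\begin{proposition}\label{strong}
Let the $a_x$ have an atomless law $\mu_N$ that converges weakly to an atomless law $\mu$. Let $\omega=\omega_N\to\omega_\infty\in\mathbb C^+$, and define $g,\zeta$ by \eqref{param} with $\mu_N$. Assume about $B$ only that
\be\label{hyp}
|\tr(B-\zeta)^{-1}-g|\le N^{-1/3}\ .
\ee
Then $\spec(G/N)$ converges in law to $\pi^{-1}\im m_\mu(\omega_\infty)\,\mathcal S_\beta$. Moreover, the variable $\Omega_1$ defined by $G_{11}=1/(a_1-\Omega_1)$ converges to the Cauchy law with center $\re\omega_\infty$ and half-width $\im\omega_\infty$.
\end{proposition}

In this setting $\epsilon,\Gamma,r,|g|$ stay away from $0$ and $\infty$, the $\tau_x$ are uniformly bounded, and $|\chi|\le1-\delta$ for some $\delta>0$.

\subsection{Revealing the levels one at a time}

After a conjugation we may keep $B$ fixed and write $D=\sum_xa_xe_xe_x^*$, with $(e_x)$ a Haar orthonormal basis of $\mathbb F^N$. Matrix entries refer to this basis. Let $P_m$ project onto the span of $e_1,\dots,e_m$, and let $\F_m$ be generated by $(a_x,e_x)_{x>m}$. The index $m$ runs downward from $N$.

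Let $G_m$ and $\hat R_m$ be the matrices in \eqref{identity} when $a_1,\dots,a_m$ are replaced by $\sigma=E-\zeta$. At these sites $M=g$ and $\tau=0$. As operators, $G_m$ and $\hat R_m$ are $\F_m$-measurable. They exist almost surely, since the relevant determinant is a nonzero polynomial in independent atomless variables. The same remark covers the other inverses at real energy below.

Let $R_m$ be the compression of $\hat R_m$ to the range of $P_m$, and put $d_m=\tr R_m$ and $q_m=\tr R_m^2$. The compression of $G_m$ is $g+rR_m$, and
\be\label{ward}
G_m-G_m^*=2i\Gamma\,G_mP_mG_m^*\ .
\ee
Hence $S_m=1+2i\Gamma(g+rR_m)$ is unitary. With \eqref{tauR}, this yields
\be\label{unit}
\|R_m\|\le C\ ,\qquad |q_m|\le\tr R_mR_m^*=1+O(|d_m|)\ .
\ee
At step $m$, write $e=e_m$ and $[X]=e^*Xe$. The rank-one formula reads
\be\label{step}
\hat R_{m-1}=\hat R_m+t\,\hat R_mee^*\hat R_m\ ,\qquad t=\frac{\tau_m}{1-\tau_m[R_m]}\ .
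\ee
Given $\F_m$, the vector $e$ is uniform on the unit sphere of an $m$-dimensional space. So for an $\F_m$-measurable operator $X$ and row vector $u$ on that space, the conditional $L^k$ norms satisfy
\be\label{sphere}
\|[X]-\tr X\|_{L^k}\le C_k\|X\|m^{-1/2}\ ,\qquad\|ue\|_{L^k}\le C_k\|u\|m^{-1/2}\ .
\ee

Let $\G_m\in\F_m$ be the event that $|d_l|\le l^{-1/4}$ for all $l\ge m$ and $|\tau_le_l^*R_le_l|\le1/2$ for all $l>m$. When we estimate step $m$ on $\G_{m-1}$, we may set $t=0$ if $|\tau_m[R_m]|>1/2$. With this convention $|t|\le C$, and averaging over $a_m$ gives
\be\label{tmom}
\E_at=\chi[R_m]+O(|[R_m]|^2),\qquad\E_at^2=\chi+O(|[R_m]|),\qquad\E_a|t|^2=1+O(|[R_m]|)\ .
\ee
We say that row vectors $u_l=u_lP_l$ are \emph{transported} if $u_{l-1}=\big(u_l+t(u_le)e^*R_l\big)P_{l-1}$ at each step $l$, and similarly for columns. By \eqref{step}, the rows $e_x^*\hat R_lP_l$, $l<x$, are transported. On $\G_{x-1}$ their initial norm is at most $C$.

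\begin{lemma}\label{chain}
\begin{enumerate}
\item[(i)] $\PP(\G_m^c)\le C_km^{-k}$ for every $k$. If $m\to\infty$ and $m/N\to0$, then $q_m\to0$ in probability.
\item[(ii)] If $u_m$ is $\F_m$-measurable and is transported down to $J\le m$, then $\E[1_{\G_J}\|u_J\|^{k}\mid\F_m]\le C_k\|u_m\|^{k}$.
\item[(iii)] For $x,y>J$ we have $\E\,1_{\G_J}|(\hat R_J)_{xy}|^2\le CJ^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Dropping the index of $R_l$, we get from \eqref{step}
\begin{align*}
(l-1)(d_{l-1}-d_l)&=d_l-[R]+t\big([R^2]-[R]^2\big)\ ,\\
(l-1)(q_{l-1}-q_l)&=q_l-2[R^2]+2t[R^3]+t^2[R^2]^2+O(|[R]|)\ .
\end{align*}
Both right sides are bounded. On $\G_l$, by \eqref{sphere} and \eqref{tmom}, their conditional means are respectively
\[
O\big((|q_l|+l^{-1/4})|d_l|+l^{-1}\big)\qquad\text{and}\qquad-q_l+\chi q_l^2+O(l^{-1/4})\ .
\]
Subtract from $d_l,q_l$ the martingale parts accumulated since time $N$, stopped on leaving the events $\G$, and call the results $\tilde d_l,\tilde q_l$. Outside an event of probability $C_km^{-k}$, two things hold. By Azuma's inequality, the martingale parts are at most $l^{-1/3}$ for all $l\ge m$. By \eqref{sphere}, $|\tau_l[R_l]|\le1/2$ for every $l>m$ at which $\G_l$ holds. Then, as long as $\G_l$ holds, \eqref{unit} gives
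\[
|\tilde q_{l-1}|\le\Big(1-\frac\delta l\Big)|\tilde q_l|+Cl^{-5/4},\qquad
|\tilde d_{l-1}|\le\Big(1+C\frac{|q_l|+l^{-1/4}}l\Big)|\tilde d_l|+Cl^{-4/3}\ .
\]
The first recursion yields $|q_l|\le C(l/N)^\delta+Cl^{-1/4}$. The factors in the second therefore have a bounded product, and \eqref{hyp} gives $|d_{l-1}|\le Cl^{-1/3}$. For large $l$ this implies $\G_{l-1}$, and induction completes the proof.

(ii) At step $l$,
\[
\|u_{l-1}\|^2-\|u_l\|^2=2\re\big(t\,(u_le)\,e^*Ru_l^*\big)+|u_le|^2\big(|t|^2[RR^*]-|1+t[R]|^2\big)\ .
\]
On $\G_l$, this has conditional mean $O(l^{-5/4})\|u_l\|^2$ and conditional $L^k$ norms $O(l^{-1})\|u_l\|^2$. Each even moment of the norm is thus multiplied by at most $1+C_kl^{-5/4}$, and these factors have a bounded product. Columns are treated in the same way.

(iii) By symmetry take $x\ge y$. At time $y-1$ the entry equals $(1+t[R_y])\,e_x^*\hat R_ye_y$. By \eqref{sphere} and (ii), its $L^2$ norm on $\G_{y-1}$ is at most $Cy^{-1/4}$. Later increments have the form $t(u_le)(e^*v_l)$, with a transported row $u_l$ and column $v_l$. On $\G_l$ their conditional means are $O(l^{-5/4})\|u_l\|\|v_l\|$, and their conditional second moments are $O(l^{-2})\|u_l\|^2\|v_l\|^2$. Sum the means and the martingale differences separately over $l>J$, and use (ii).
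\end{proof}

\subsection{The scattered waves are Gaussian}

For $x>m$, put
\[
I_x=\im M_x=\epsilon|M_x|^2\ ,\qquad\xi_x^m=(\Gamma/I_x)^{1/2}e_x^*G_mP_m\ .
\]
By \eqref{identity}, $\xi_x^m$ equals $e_x^*\hat R_mP_m$ times a phase that depends only on $a_x$. It is therefore transported, and all its moments on $\G_m$ are bounded. For fixed $J$, we regard $\xi_x^J$ as a row in $\mathbb C^J$ using the basis $e_1,\dots,e_J$.

\begin{lemma}\label{gauss}
Fix a large $J$ and condition on $\G_J$. Every subsequential limit in law of the empirical distribution of $(a_x,\xi_x^J)_{x>J}$ has the form $\mu\otimes\mathcal N$. Here $\mathcal N$ is a random centered Gaussian law on $\mathbb C^J\simeq\mathbb R^{2J}$, invariant under multiplication by phases if $\beta=2$. The empirical moments in $\xi$ converge jointly with the distribution.
\end{lemma}

\begin{proof}
Take $m=\lfloor\log N\rfloor$. We first study inner products at time $m$, and then transport the information to time $J$.

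\emph{Step 1.} Let $x_1,x_2,y_1,y_2$ be distinct uniformly chosen labels larger than $m$, and put $Z_{ij}=\sqrt m\,\xi^m_{x_i}(\xi^m_{y_j})^*$. We claim that the $Z_{ij}$ converge to i.i.d.\ centered Gaussians, independent of the four levels. The limits are real for $\beta=1$ and circular complex for $\beta=2$.

By exchangeability we may use the labels $m+1,\dots,m+4$. By \eqref{ward} and \eqref{identity},
\[
Z_{ij}=\frac{r\sqrt m}{|g|^2\epsilon}\ e_{x_i}^*\im(\phi_{ij}\hat R_m)\,e_{y_j}\ ,
\]
where the phase $\phi_{ij}$ depends only on the two levels. Let $\varrho$ be the $4\times4$ block of $R_{m+4}$ on these labels. The same block of $\hat R_m$ is $\varrho(1-\tau\varrho)^{-1}$. On $\G_{m+4}$, in every $L^k$, the diagonal entries of $\varrho$ are $O(m^{-1/4})$ and the other entries are $O(m^{-1/2})$. Every term in the Neumann series of an off-diagonal entry contains an off-diagonal factor. So we may replace $\hat R_m$ by $R_{m+4}$ with an error tending to zero in probability, and
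\be\label{tail}
\PP(|Z_{ij}|>s)\le C_k(s^{-k}+m^{-k})\ .
\ee
By Lemma \ref{chain}(i) and \eqref{unit}, $d_{m+4}\to0$ and $\tr(\im\phi R_{m+4})^2\to1/2$ in probability, uniformly in the phase $\phi$. Thus, for each $j$, the two rows $e_{x_i}^*\im(\phi_{ij}R_{m+4})$ have squared norm tending to $1/2$. They are asymptotically orthogonal to each other and to $e_{x_1}^*,e_{x_2}^*$. Finitely many coordinates of $\sqrt m\,e_{y_1}$ and $\sqrt m\,e_{y_2}$ in the orthogonal complement of $e_{x_1},e_{x_2}$ converge to independent standard Gaussians. The claim follows.

The bound \eqref{tail} concerns only the law of $Z_{ij}$, so it also holds for the randomly chosen labels. We also know that $\E1_{\G_m}|Z_{ij}|^{2k}\le C_km^k$. Splitting at $|Z_{ij}|=m$ and using Cauchy--Schwarz, we conclude that all moments of $1_{\G_m}Z_{ij}$ are bounded.

\emph{Step 2.} Fix a bounded continuous real function $f$, numbers $c_1,c_2\in\mathbb F$ with $|c_1|^2+|c_2|^2=1$, and integers $k,k'\ge0$ with $d=k+k'$. Write $\mathcal T(\xi)=\xi^{\otimes k}\otimes\bar\xi^{\otimes k'}$. Let $\langle\cdot\rangle$ be the average over independent uniform labels $x,x'>m$. For $l\le m$, define the tensor
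\[
\Delta_l=\big\langle f(a_x)\mathcal T(\xi_x^l)-\mu(f)\,\mathcal T(c_1\xi_x^l+c_2\xi_{x'}^l)\big\rangle\ .
\]
Expand $m^{d/2}\|\Delta_m\|^2$ as an average over four labels. Coinciding labels contribute $O(m^{d/2}/N)$ to the expectation on $\G_m$. For distinct labels there are four terms. Each is a weight times $Z^k\bar Z^{k'}$, where $Z$ is an $\mathbb F$-linear combination of the $Z_{ij}$ with a unit coefficient vector. By Step 1, the four expectations have the same limit, and they come with signs $+,-,-,+$. Hence
\be\label{small}
\E\,1_{\G_m}m^{d/2}\|\Delta_m\|^2\to0\ .
\ee

\emph{Step 3.} Transport is linear. So there are random columns $v_1,\dots,v_J$ such that the $j$th coordinate of any transported $u_J$ is $u_mv_j$. Lemma \ref{chain}(ii) gives
\[
\E[1_{\G_J}|uv_j|^{2d}\mid\F_m]\le C\|u\|^{2d}\ ,\qquad\E[1_{\G_J}\|v_j\|^{2d}\mid\F_m]\le Cm^d\ ,
\]
the second bound by summing over an orthonormal basis of rows $u$. A coordinate of $\Delta_J$ has the form $\Delta_mY$, where $Y$ is a tensor product of $d$ of the $v_j$ or their conjugates. Let primes denote a conditionally independent copy given $\F_m$. The two bounds and H\"older's inequality give
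\[
\big\|\E[1_{\G_J}YY^*\mid\F_m]\big\|_{\HS}^2=\E\big[1_{\G_J}1_{\G_J'}|Y'^*Y|^2\mid\F_m\big]\le Cm^d\ .
\]
Therefore $\E[1_{\G_J}|\Delta_mY|^2\mid\F_m]\le C1_{\G_m}m^{d/2}\|\Delta_m\|^2$. By \eqref{small}, $1_{\G_J}\Delta_J\to0$ in $L^2$.

\emph{Step 4.} The moment bounds on $\xi_x^J$ give tightness and convergence of the empirical moments. They also make the labels $J<x\le m$ negligible. Any limit law satisfies the identities $\Delta_J=0$ almost surely, for a countable determining family of choices.

Take $f=1$ and $c_1=c_2=2^{-1/2}$. Every cumulant of order $d$ then equals $2^{1-d/2}$ times itself, so the law of $\xi$ is centered Gaussian. For $\beta=2$, the choice $(c_1,c_2)=(i,0)$ shows that it is circular. Finally, the choice $(1,0)$ with general $f\ge0$ gives independence from $a$, since a Gaussian law is determined by its moments.
\end{proof}

\subsection{Two symmetries give a circular ensemble}

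We now restore the last $J$ levels. Let $X=G_JP_J$, viewed as an $N\times J$ matrix, and let $v=\diag(a_x-\sigma)_{x\le J}$. By \eqref{ward}, $P_JG_J=S_JX^*$. The Hermitian part of the resolvent identity is therefore
\be\label{finite}
G=\re G_J+\Gamma XKX^*\ ,\qquad K=-\Gamma^{-1}\re\Big(v\big(1+(g+rR_J)v\big)^{-1}S_J\Big)\ .
\ee
For fixed $J$ the matrix $K$ is tight. Indeed, $R_J$ is bounded and independent of $a_1,\dots,a_J$. In any subsequential limit, $\det(1+(g+rR_J)v)$ is a nonzero polynomial in these atomless variables, so it is almost surely nonzero.

Choose $n$ distinct labels $x_1,\dots,x_n$ uniformly, and define the $n\times n$ Hermitian matrix
\[
W_{ij}=\frac{G_{x_ix_j}-\delta_{ij}\re M_{x_i}}{\sqrt{I_{x_i}I_{x_j}}}\ .
\]
With probability tending to one all labels exceed $J$. Let $\boldsymbol\xi$ be the matrix with rows $\xi_{x_i}^J$. By \eqref{finite}, \eqref{identity} and Lemma \ref{chain}(iii), on $\G_J$,
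\be\label{W}
W=\boldsymbol\xi K\boldsymbol\xi^*+\mathcal E\ ,\qquad\text{each entry of }\mathcal E\text{ being }O(J^{-1/4})\text{ in }L^2\ .
\ee
Let $N\to\infty$ along subsequences, apply Lemma \ref{gauss}, and then let $J\to\infty$. We find that $W$ is tight. In every limit it is independent of $(a_{x_i})_{i\le n}$, and its law is invariant under orthogonal ($\beta=1$) or unitary ($\beta=2$) conjugation. This is the first symmetry.

The second comes from the independence of the levels. By Schur's formula, the sampled block of $G$ is $\mathbf G=(\diag(a_{x_i})-\Omega)^{-1}$, with $\Omega$ Hermitian and independent of the $a_{x_i}$. On the sample,
\[
\mathbf G-M=M(\Omega-\omega)\mathbf G\ ,\qquad\mathbf G-M^*=M^*(\Omega-\bar\omega)\mathbf G\ .
\]
It follows that
\be\label{cayley}
\mathcal C:=(W-i)(W+i)^{-1}=\Phi V\Phi\ ,\qquad V=(\Omega-\omega)(\Omega-\bar\omega)^{-1},\qquad\Phi=\diag\Big(\frac{M_{x_i}}{|M_{x_i}|}\Big)\ .
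\ee
In any limit, $\Phi$ is independent of $V$, and it is also independent of $\mathcal C$. Hence $\phi V\phi$ has the law of $\mathcal C$ for every $\phi$ in the support of $\Phi$. The entries of $\Phi$ are independent and have infinite support, so ratios of such $\phi$ generate a dense subgroup of the diagonal unitaries. The law of $\mathcal C$ is thus invariant under $\mathcal C\mapsto\phi\,\mathcal C\phi$ for all diagonal unitary $\phi$.

Let $\beta=1$. Orthogonal matrices and diagonal unitaries generate the unitary group. So the symmetric unitary matrix $\mathcal C$ is invariant in law under $\mathcal C\mapsto Q\,\mathcal CQ^{\mathrm T}$ for every unitary $Q$, and it is a COE matrix.

Let $\beta=2$. Diagonalizing a unitary $Q$ gives invariance under $\mathcal C\mapsto Q\,\mathcal CQ$. Combined with conjugation, this gives invariance under $\mathcal C\mapsto Q^2\mathcal C$. So $\mathcal C$ is a CUE matrix.

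For $n=1$ we learn that $V$ is uniform on the circle, which is the statement about $\Omega_1$.

\subsection{From the sample to the spectrum}

Put $Q_N=N^{-1}\sum_{x>J}(\xi^J_x)^*\xi_x^J$. On $\G_J$, for fixed $J$, Lemma \ref{gauss} and the fourth moment bound give
\[
\Gamma X^*X/N=(\im g)\,Q_N+o_P(1)\ ,\qquad\boldsymbol\xi^*\boldsymbol\xi/n=Q_N+O_P(n^{-1/2})\ .
\]
For any matrix $Y$ with $J$ columns, $\spec(YKY^*)=\spec\big((Y^*Y)^{1/2}K(Y^*Y)^{1/2}\big)$. Moreover, by Lemma \ref{chain} and a Hilbert--Schmidt bound, $\|G_J\|/N$ and $\|\mathcal E\|/n$ are $O(J^{-1/4})+o(1)$ in $L^2$ on $\G_J$, uniformly in $n$.

Use \eqref{finite} and \eqref{W}, and take $N\to\infty$, then $n\to\infty$, then $J\to\infty$. This shows that
\[
\spec(G/N)-(\im g)\spec(W/n)\to0\qquad\text{in probability, as }N\to\infty\text{ and then }n\to\infty\ .
\]
The limiting $W$ has eigenvalues $-\cot(\vartheta_k/2)$, where $\vartheta_k$ are the eigenphases of the circular ensemble. The points $n\vartheta_k/2\pi$ converge to $\Sine_\beta$ \cite{Mehta}, which is symmetric under reflection. So $\spec(W/n)$ converges to $\mathcal S_\beta/\pi$, and Proposition \ref{strong} is proved.

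\subsection{Case (a) and the sum of $M$ matrices}

By subordination \cite{BB}, there are analytic maps $\omega,\zeta:\mathbb C^+\to\mathbb C^+$ with
\[
m_{\mu\boxplus\nu}(z)=m_\mu(\omega(z))=m_\nu(\zeta(z))=\frac1{z-\omega(z)-\zeta(z)}\ .
\]
Assume (a) and let $z=E+i\eta\to E$. Then $\omega+\zeta$ has a limit in $\mathbb C^+$. Along a subsequence, one of the two has imaginary part bounded below. That one stays bounded, because $m_{\mu\boxplus\nu}$ does not tend to zero. So both converge along a further subsequence. Both limits $\omega_\infty,\zeta_\infty$ lie in $\mathbb C^+$, by \eqref{var} and its analogue for $\nu$.

Put $h_\mu(z)=-1/m_\mu(z)-z$. Then $\omega_\infty$ is a fixed point of
\be\label{fixed}
\omega\mapsto E+h_\nu\big(E+h_\mu(\omega)\big)\ .
\ee
At this point $|h_\mu'|=|\E(M_x-g)^2|/|g|^2=|\chi|\Gamma/\epsilon$, and likewise $|h_\nu'|\le\epsilon/\Gamma$. The fixed point is therefore simple. By Hurwitz's theorem, the map with $\nu_N$ in place of $\nu$ has a fixed point $\omega_N\to\omega_\infty$. For this choice the left side of \eqref{hyp} vanishes. Proposition \ref{strong} proves Theorem \ref{main} in case (a).

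For Corollary \ref{conj}, conjugate \eqref{sum} by $U_1^*$ and condition on the spectrum of the sum of the last $M-1$ terms. Its empirical law converges in probability to the free convolution $\nu$ of $p^{(2)},\dots,p^{(M)}$ \cite{PV}. Unbounded laws reduce to bounded ones by truncation and the rank inequality. A free convolution of atomless laws is absolutely continuous \cite{Bel}, so Fatou's theorem gives (a) at almost every $E$ for the limiting law. If a density is bounded, \eqref{crude} bounds all moments of the counting variables, and the correlation measures converge.

\section{Weak perturbations with $\kappa_N\to\infty$}\label{weak}

Assume (b) and $\kappa_N\to\infty$. Only about $\kappa_N$ of the levels $a_x$ contribute to an eigenvector near $E$. We eliminate the others and recover a problem with summands of comparable size.

\subsection{The width of the window}

Under (b), $m_\mu$ extends continuously to a small closed upper half-disc centered at $E$. On it, $E+h_\mu$ takes values in a compact subset of $\mathbb C^+$. On that compact set $h_{\nu_N}\to0$ uniformly and $\im h_{\nu_N}\ge0$. By Brouwer's theorem, the map \eqref{fixed} with $\nu_N$ has a fixed point $\omega=\omega_N\to E$. Then $\tr(B-\zeta)^{-1}=g\to h+i\pi\rho$, and
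\be\label{width}
\epsilon=\frac{\Gamma}{|g|^2}\,\frac1{2N^2}\sum_{j,k}\Big|\frac1{b_j-\zeta}-\frac1{b_k-\zeta}\Big|^2\asymp\frac{\kappa_N}N\ .
\ee
Indeed, each difference is at most $C\min\{|b_j-b_k|,1\}$. It is at least a constant times this quantity when $|b_k|\le1$, which holds for at least half of the $k$. Thus $\epsilon\to0$ and $N\epsilon\to\infty$.

Fix a large $A$ and put $\ell=A\epsilon$. Call $x$ \emph{near} if $|a_x-\re\omega|\le\ell$, and \emph{far} otherwise. Let $P$ project onto the near coordinates, and let $N'$ be their number. Then $N'/(2\rho N\ell)\to1$ in $L^1$. Constants in this section do not depend on $A$, provided that $N$ is large enough.

\subsection{The reduced matrix}

By Schur's formula, $PGP=\ell^{-1}(D'+B')^{-1}$ on the range of $P$. Here $D'$ has entries $(a_x-\re\omega)/\ell$, and $B'$ is Hermitian and does not involve the near levels. Condition on the near set and on the far levels. Then $B'$ is invariant under conjugation and independent of $D'$. The entries of $D'$ are i.i.d., with a law $\mu_N'$ that tends to the uniform law on $[-1,1]$.

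We verify \eqref{hyp} for this matrix at energy $0$, with
\[
\omega'=i/A\ ,\qquad g'=m_{\mu'_N}(\omega')\to i\arctan A\ ,\qquad\zeta'=-\omega'-1/g'\ .
\]
In the original matrix, replace every near level by $\re\omega-\ell\zeta'$. This replaces $M_x$ by $g'/\ell$, which is its conditional mean given that $x$ is near. The modified variables $\tilde\tau_x$ are therefore still i.i.d.\ and centered. Since $r^2\le C\epsilon$ and $p$ is bounded,
\[
\|\tilde\tau\|_R^2=\E|\tilde\tau_1|^2\le C\epsilon/\ell=C/A\ .
\]
Let $\hat R=R(1-\tilde\tau R)^{-1}$, so that $\partial_{\tau_x}\D(\tilde\tau)=-\D(\tilde\tau)\hat R_{xx}$. By Lemma \ref{det}, outside an event of probability $C/A$, we have $|\D(\tilde\tau)|\ge1/2$ and $\sum_x|\tilde\tau_x\hat R_{xx}|^2\le4$. For near $x$, \eqref{identity} gives
\[
\big((B'-\zeta')^{-1}\big)_{xx}-g'=\frac{rg'^2}{\ell g^2}\hat R_{xx}=O(|\tilde\tau_x\hat R_{xx}|)\ .
\]
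So $|\tr(B'-\zeta')^{-1}-g'|\le CN'^{-1/2}$ outside that event.

This inequality depends only on the spectrum of $B'$, on which we now also condition. Proposition \ref{strong} holds along every admissible sequence, and hence uniformly. Up to an exceptional probability $C/A+o(1)$, it gives the convergence in law
\be\label{reduced}
\spec(PGP/N)\to\frac{2\arctan A}\pi\,\rho\,\mathcal S_\beta\ .
\ee

\subsection{The far levels carry little weight}

Write $G_{xx}(z)=1/(a_x-\Omega_x(z))$. The function $\Omega_x$ is independent of $a_x$. It is the sum of $z$, a real constant, and the Stieltjes transform of a positive measure. Since $N'/\E N'\to1$ in $L^1$, its law at a uniformly chosen near site is asymptotically that of $\Omega_1$, in total variation.

The second statement of Proposition \ref{strong} shows that $(\Omega_1(E)-\re\omega)/\epsilon$ is asymptotically standard Cauchy, up to probability $C/A$. As $A$ is arbitrary, $\Omega_1(E)-\re\omega=O_P(\epsilon)$.

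Next, $\partial_z\Omega_x(E)=(a_x-\Omega_x(E))^2(G^2)_{xx}$, and $\Tr G^2=O_P(N^2)$ by \eqref{wegner}. Choose $x$ uniformly in the window with $A=1$, which contains of order $N\epsilon$ sites. We get $\partial_z\Omega_1(E)=O_P(N\epsilon)$. The form of $\Omega_1$ implies $|\Omega_1(E+i\eta)-\Omega_1(E)|\le\eta\,\partial_z\Omega_1(E)$. Hence, at $z=E+i/N$,
\[
\Omega_1(z)-\re\omega=O_P(\epsilon)\ .
\]
Integrating over $a_1$ now gives
\[
\E\,\frac1N\sum_{x\text{ far}}\im G_{xx}(z)\le C\,\E\min\Big\{1,\frac{|\Omega_1(z)-\re\omega|}{A\epsilon}\Big\}\ ,
\]
which tends to zero as $N\to\infty$ and then $A\to\infty$. Finally, the spectral theorem gives
\[
\frac{\|(1-P)G\|_{\HS}^2}{N^2}\le\Big(1+\frac{\|G\|^2}{N^2}\Big)\frac1N\sum_{x\text{ far}}\im G_{xx}(z)\ .
\]
Thus $\|G-PGP\|/N\to0$ in probability in the same order of limits. Together with \eqref{reduced}, this proves that $\mathcal X_N$ converges to $\Sine_\beta$.

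\section{Bounded $\kappa_N$: the crossover processes}\label{critical}

Assume (b) and $\Lambda_N\to\Lambda$. Put $g_0=h+i\pi\rho$ and $t(b)=b/(1+g_0b)$. Then
\[
\rho\,t(b_j-c_N)=\frac{\alpha_j^N}{1+i\pi\alpha_j^N}\ .
\]
This number has squared modulus $w(\alpha_j^N)$ and imaginary part $-\pi w(\alpha_j^N)$. Since $|t(b)|\asymp\min\{|b|,1\}$, we have $|\Lambda_N|\asymp\kappa_N$.

We have $c_N\to0$. By minimality in \eqref{kappa}, those $b_j-c_N$ of modulus less than one sum to zero. Hence $\sum_jt(b_j-c_N)=O(1)$. The derivative of this sum with respect to the shift is $-N(1+o(1))$ near $c_N$. We can therefore choose $c=c_N+O(1/N)$ so that $\re\sum_jt(b_j-c)=0$. Using $c$ in \eqref{LN} does not change the limit $\Lambda$. Put $\tilde B=U(B-c)U^*$.

For fixed $k$, the $k\times k$ corner of $N\rho\,t(\tilde B)$ converges in law to
\be\label{corner}
\sum_j\frac{\alpha_j}{1+i\pi\alpha_j}(v_jv_j^*-1)+\sqrt\gamma\,\mathsf G-i\pi|\Lambda|\ ,
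\ee
with $v_j$ and $\mathsf G$ as in \eqref{picture}, now in dimension $k$. To see this, represent $k$ columns of $U^*$ as $Z(Z^*Z)^{-1/2}$, with $Z$ Gaussian, and use $Z^*Z/N\to1$. For a small $\delta$ different from all $|\alpha_j|$, the finitely many terms with $|\alpha_j^N|>\delta$ converge individually. The others give $\sqrt\gamma\,\mathsf G$ as $\delta\to0$, by Lyapunov's central limit theorem.

The points $x_i=N\rho(a_i+c-E)$ converge to a Poisson process of unit intensity. For $z\in\mathbb C^+$, put
\[
Y_i=\frac{N\rho}{x_i-z}\ ,\qquad g_N(z)=\E Y_i\ ,\qquad t_z=\tilde B(1+g_N(z)\tilde B)^{-1}\ .
\]
By (b), $g_N\to g_0$ locally uniformly. Hence $t_z-t(\tilde B)\to0$ in trace norm, and $\|t_z\|_{\HS}$ and $\Tr t_z$ are bounded. We have the factorization
\be\label{factor}
\frac{\det(H-E-z/N\rho)}{\det(D+c-E-z/N\rho)}=\det(1+g_N\tilde B)\,\D_N(z)\ ,\qquad\D_N(z)=\det\big(1+(Y-g_N)t_z\big)\ .
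\ee
The logarithmic derivative of the first factor is $g_N'\Tr t_z$, which tends to zero.

Since $\E|Y_i|^2\le CN/\im z$, Lemma \ref{det} applies to $\D_N(z)$, for large $N$, on compact subsets of a half-plane $\im z>C_1$. Replace $Y_i-g_N$ by the centered variable
\[
Y_i^L=1_{|x_i|\le L}\big(Y_i-\E[Y_i\mid|x_i|\le L]\big)\ ,
\]
and call the resulting determinant $\D_N^L$. Locally uniformly in $z$,
\[
\limsup_N N^{-1}\E|Y_i-g_N-Y_i^L|^2=O(1/L)\ ,\qquad\text{so}\qquad\limsup_N\E|\D_N-\D_N^L|^2=O(1/L)\ .
\]
These functions are analytic, so the last bound also holds for their local suprema.

The function $\D_N^L$ involves only the points in $[-L,L]$ and the corresponding corner of $Nt_z$. By \eqref{corner}, it converges in law, jointly with the points, to a limit whose law depends only on $\beta,\Lambda,L$. Letting $L\to\infty$, we conclude that $\D_N$ converges locally uniformly in law, jointly with the points, to an analytic function $\D_\infty$. The joint law depends only on $\beta$ and $\Lambda$.

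Since $\E|\D_\infty(z)-1|^2\le C/\im z$, the limit is almost surely not identically zero. By \eqref{factor} and Hurwitz's theorem, it has no zeros. Taking logarithmic derivatives in \eqref{factor}, we obtain the convergence in law
\be\label{poisson}
\im\int\frac{\mathcal X_N(\mathrm dx)}{x-z}\ \to\ \sum_{x\in\mathrm{Poisson}}\im\frac1{x-z}-\im\frac{\D_\infty'(z)}{\D_\infty(z)}\ ,\qquad\im z>C_1\ .
\ee
By \eqref{wegner}, $\mathcal X_N$ is tight, and distant points contribute uniformly little to these sums. A measure is determined by its Poisson integral on an open set. So $\mathcal X_N$ has a unique limit, which we call $\Pi_\Lambda$.

Replacing $B$ by $B+s/N$ leaves $\Lambda_N$ unchanged, so $\Pi_\Lambda$ is stationary. The choice $B=0$ shows that $\Pi_0$ is Poisson. Matrices $B$ of fixed rank with $b_j=\alpha_j/(\rho-h\alpha_j)$ realize a dense subset of $\mathcal L$, and a diagonal choice realizes every $\Lambda$. Another diagonal choice, applied to the convergence just proved, shows that $\Lambda\mapsto\Pi_\Lambda$ is continuous.

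\section{Telling the limits apart: a random walk with rank-one steps}\label{apart}

It remains to recover $\Lambda$ from $\Pi_\Lambda$. We use a limit theorem of Szeg\H o type, whose leading term is Poissonian and whose constant term contains $\Lambda$. For $\theta\in\mathbb C$ and $z,m\in\mathbb C^+$, put
\[
f(x)=\re\frac\theta{(x-i)^2}\ ,\qquad m_f(z)=i\pi+\int\frac{e^{f(x)}-1}{x-z}\,\mathrm dx\ ,
\]
\[
k_\alpha(m)=\frac{\pi^2\alpha-m}{1+\alpha m}=-m+\frac{\pi^2+m^2}{m+1/\alpha}\ ,\qquad\Psi_\Lambda(m)=\int k_\alpha(m)\,\Lambda(\mathrm d\alpha)\ .
\]
Note that $m_f$ takes values in $\mathbb C^+$, and that $k_\alpha$ is continuous in $\alpha\in\overline{\mathbb R}$.

\begin{proposition}\label{szego}
Let $T=\sum_{x\in\Pi_\Lambda}f(x/L)$. As $L\to\infty$,
\be\label{sz}
\log\E e^{T}=L\int(e^f-1)-\re\Big(\theta\,\partial_z\big[\Psi_\Lambda(m_f(z))\,m_f'(z)\big]_{z=i}\Big)+o(1)\ .
\ee
Moreover, $T/\sqrt L$ converges to a centered Gaussian with variance $\int f^2$.
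\end{proposition}

\begin{proof}
For fixed $L$, the law of $T$ and the number $\E e^T$ pass to the limit along with the point processes, by \eqref{wegner} and \eqref{crude}. It therefore suffices to treat finite lists of finite $\alpha_j$, with $\gamma=0$, provided that the estimates are uniform when $|\Lambda|$ is bounded. We work with \eqref{picture}, and let $N\to\infty$ before $L\to\infty$.

\emph{One step.} Put $w_j=w(\alpha_j)$ and $\delta_j=\alpha_j/(1+\pi^2\alpha_j^2)$, so that $\delta_j^2\le w_j$. Consider the walk
\[
H_0=\diag(x_i)\ ,\qquad H_j=H_{j-1}-\delta_j+\alpha_jv_jv_j^*\ ,\qquad s_j(z)=\Tr(H_j-Lz)^{-1}\ .
\]
The shifts do not affect the limit, by stationarity. The linear statistic of $H_j$ is $T_j=L\re(\theta s_j'(i))$, and $T$ is its final value. Let
\[
F_j(z)=v_j^*(H_{j-1}-\delta_j-Lz)^{-1}v_j\ ,\qquad\tilde s_j(z)=s_{j-1}(z+\delta_j/L)\ .
\]
Suppose that $|s_{j-1}(i)|\le A$. Then $s_{j-1}$ and its derivatives are bounded on compact subsets of $\mathbb C^+$. The following estimates are locally uniform in $z$, with constants depending on $A$. Given the past, $F_j$ has mean $\tilde s_j$, and $F_j-\tilde s_j=O(L^{-1/2})$ in every moment. The same holds for derivatives. The rank-one formula gives
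\begin{align}
L(s_j-s_{j-1})&=-\frac{\alpha_jF_j'}{1+\alpha_jF_j}+\delta_j\tilde s_j'+O(w_j/L)\nonumber\\
&=-w_jk_{\alpha_j}(F_j)F_j'-\delta_j(F_j'-\tilde s_j')+O(w_j/L)\ .\label{incr}
\end{align}
We have $|F_j'|\le\im F_j/\im z$. The first line therefore shows that the increment is bounded. The same inequality gives $|k_{\alpha_j}(F_j)F_j'|\le C(1+|F_j|^2)$. The second line then shows that the conditional mean and second moment of the increment are $O(w_j)$.

\emph{The stopped walk.} Stop the walk when $|s_j(i)|$ first exceeds $A$, and let $\Xi$ be the sum of the increments \eqref{incr} up to then. By the preceding bounds, for every $q$,
\be\label{expmom}
\E\big[e^{q|\Xi(z)|}+e^{q|\Xi'(i)|}\,\big|\,H_0\big]\le C_{q,A}\ .
\ee
The same holds for all partial sums. By independence of the $x_i$, $\E e^{L|s_0(i)|}\le e^{CL}$. So the walk is stopped with probability at most $C_Ae^{(C-A/2)L}$, where $C$ does not depend on $A$. By \eqref{crude}, $\E e^{2T}\le e^{CL}$. For large $A$, Cauchy--Schwarz shows that this event contributes $o(1)$ to $\E e^T/\E e^{T_0}$. In particular, $T-T_0$ is tight as $L\to\infty$. The Gaussian limit follows from the central limit theorem for $T_0$.

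\emph{The tilted walk.} As $N\to\infty$, $\E e^{T_0}\to\exp(L\int(e^f-1))$. Tilt the probability by $e^{T_0}/\E e^{T_0}$. The $x_i$ remain i.i.d., now with density proportional to $e^{f(x/L)}$, and \eqref{expmom} still holds. The mean of $s_0$ tends to $m_f$, and its variance is $O(1/L)$.

Take $A>|m_f(i)|$. Then the tilted probability of stopping tends to zero, and $F_j\to m_f$ in probability, uniformly in $j$, together with derivatives. The functions $k_\alpha$ are locally equicontinuous on $\mathbb C^+$. The moment bounds on $F_j$ thus allow us to replace $k_{\alpha_j}(F_j)F_j'$ by $k_{\alpha_j}(m_f)m_f'$ in \eqref{incr}, with an error tending to zero in $L^1$ uniformly in $j$. The martingale $\sum_j\delta_j(F_j'-\tilde s_j')$ has variance $O(1/L)$. Hence
\[
\Xi+\Psi_\Lambda(m_f)m_f'\to0\qquad\text{in }L^1\ ,
\]
locally uniformly, and the same holds for the derivative at $i$. Before stopping, $T-T_0=\re(\theta\,\Xi'(i))$. The uniform integrability supplied by \eqref{expmom} yields \eqref{sz}.
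\end{proof}

For $\Sine_\beta$ the variance of $T$ stays bounded as $L\to\infty$, since the form factor is $O(|k|)$ at frequency $k$ \cite{Mehta}. So no $\Pi_\Lambda$ equals $\Sine_\beta$.

Suppose now that $\Pi_\Lambda$ and $\Pi_{\Lambda'}$ have the same law, but $\Psi_\Lambda\ne\Psi_{\Lambda'}$. Let $\psi\,(m-i\pi)^k$, with $\psi\ne0$, be the leading term of $\Psi_\Lambda-\Psi_{\Lambda'}$ at $i\pi$. For small $\theta$,
\[
m_f(z)-i\pi=\frac{i\pi\bar\theta}{(z+i)^2}+O(|\theta|^2)\ .
\]
The difference of the constant terms in \eqref{sz} is then a nonzero real multiple of $\re\big(\psi\,i^{k+1}\theta\bar\theta^{k+1}\big)$, up to $O(|\theta|^{k+3})$. It must vanish for all $\theta$. If $k\ge1$, varying the phase of $\theta$ gives $\psi=0$. If $k=0$, we get $\im\psi=0$, and also $\re\psi=0$ because $k_\alpha(i\pi)=-i\pi$. Both cases are contradictory, so $\Psi_\Lambda=\Psi_{\Lambda'}$.

The poles and residues of $\Psi_\Lambda$ determine the $\alpha_j$ with their multiplicities, and $\Psi_\Lambda(i\pi)=-i\pi|\Lambda|$ then determines $\gamma$. Hence $\Lambda=\Lambda'$.

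Under (b), every subsequence has a further subsequence on which either $\kappa_N\to\infty$ or $\Lambda_N$ converges in $\mathcal L$. Sections \ref{weak} and \ref{critical} identify the limit in each case, and we have just seen that these limits are all different. This completes the proofs of Theorems \ref{main} and \ref{class}.

\section{Conclusions}\label{concl}

At a bulk energy satisfying (a) or (b), an invariant perturbation of independent levels produces Wigner--Dyson statistics exactly when $\kappa_N$ diverges. Below this threshold the limit remembers the perturbation through the measure $\Lambda$, and it retains Poissonian fluctuations on long scales. The Rosenzweig--Porter crossover and the finite-rank statistics are special members of this family.

Our arguments give no rate of convergence, and they do not cover spectral edges or laws $\mu$ with atoms. We have also not determined the behavior of $\Pi_\Lambda$ at small spacings. It would be interesting to know whether anomalous repulsion laws, like those found in \cite{BLV} for $N=2$, occur in this family.

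\appendix

\section{Proof of Lemma \ref{det}}

Put $n_R=\|R\|_{\HS}^2+|\Tr R|^2$, and let $R_{[k]}$ be a principal $k\times k$ submatrix of $R$. We first show that
\be\label{minor}
\E|\det R_{[k]}|^2\le\big(Ck\,n_R/N^2\big)^k\ ,\qquad1\le k\le N\ .
\ee
Let $Z$ be a standard Gaussian $N\times k$ matrix over $\mathbb F$. The Haar frame $Z(Z^*Z)^{-1/2}$ is independent of $Z^*Z$, so
\[
\E|\det Z^*R_0Z|^2=\E(\det Z^*Z)^2\ \E|\det R_{[k]}|^2\ .
\]
Here $\E\det Z^*Z=N!/(N-k)!\ge(N/e)^k$. Also, $|\det Z^*R_0Z|^2\le(\|Z^*R_0Z\|_{\HS}^2/k)^k$.

For a fixed matrix $X$, the variable $\|XZ\|_{\HS}^2/\|X\|_{\HS}^2$ is a convex combination of sums of $k$ squared moduli of independent standard Gaussians. Its $L^k$ norm is therefore at most $3k$. Let $Z'$ be an independent copy of $Z$. Applying this twice shows that $\|Z^*R_0Z'\|_{\HS}$ has $L^{2k}$ norm at most $3k\|R\|_{\HS}$.

By Jensen's inequality, the $L^{2k}$ norm of $\|Z^*R_0Z-\Tr R\|_{\HS}$ is at most that of $\|Z^*R_0Z-Z'^*R_0Z'\|_{\HS}$. The last matrix equals $Z_+^*R_0Z_-+Z_-^*R_0Z_+$, where $Z_\pm=(Z\pm Z')/\sqrt2$ are independent. Thus $\|Z^*R_0Z\|_{\HS}$ has $L^{2k}$ norm at most $Ck\sqrt{n_R}$, and \eqref{minor} follows.

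Now expand in principal minors:
\[
\D(\tau)=\sum_{\mathcal I}(-1)^{|\mathcal I|}\tau_{\mathcal I}\det R_{\mathcal I}\ ,\qquad\tau_{\mathcal I}=\prod_{x\in\mathcal I}\tau_x\ .
\]
Terms with different $\mathcal I$ are orthogonal, because the variables are independent and centered. By \eqref{minor} and $\binom Nk\le(eN/k)^k$, the terms with $|\mathcal I|=k$ have total second moment at most $(C\|\tau\|_R^2)^k$. Hence
\[
\sum_x\E|\tau_x\partial_{\tau_x}\D(\tau)|^2\le\sum_{k\ge1}k\,(C\|\tau\|_R^2)^k\ .
\]
Writing $\tau_{\mathcal I}-\tau'_{\mathcal I}$ as a telescoping sum of $k$ products gives, in the same way,
\[
\E|\D(\tau)-\D(\tau')|^2\le C\|\tau-\tau'\|_R^2\sum_{k\ge1}k^2(Cc_0^2)^{k-1}\ .
\]
Both claims follow when $c_0$ is small. \qed

\end{document}
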